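# Sharp Error Bounds for Tree Representations of Doubling and Euclidean Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The error made in fitting a tree to a finite metric space is controlled by the hyperbolicity $\delta$ of the space together with some measure of its size. For doubling dimension $\rho$ and diameter $D$, Chowdhury, Mémoli and Smith bounded the additive distortion of Gromov's tree embedding by a quantity of order $\delta\rho\log(D/\delta\rho)$. We show that the worst-case distortion is
$$\min\{D,\ 2\delta\max(3\rho,\ \rho+\log_2\log_2(2D/\delta))\}\pm O(\delta),$$
and that the worst-case error of an optimal tree is half of this. For single linkage hierarchical clustering (SLHC) on spaces of ultrametricity $\nu$, the corresponding value is $\min\{D,2\nu\rho\}\pm O(\nu)$. For subsets of Euclidean space $\mathbb R^m$ we prove the diameter-free bound $O(\delta\min\{\rho,(m\log 2m)^{1/3}\})$, and we show that the exponent $1/3$ is optimal.

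## 1 Introduction

Phylogenetics and hierarchical clustering both replace measured distances by distances in a tree. The quality of a tree metric $t$ as a model of a finite metric space $(X,d)$ is measured by its *additive distortion* $\|d-t\|_\infty:=\max_{x,x'}|d(x,x')-t(x,x')|$. The *numerical taxonomy problem* asks for a tree metric $t^{\rm opt}$, or an ultrametric $u^{\rm opt}$, of least distortion. The first version is NP-hard and has a 3-approximation [1], while the second is solvable in polynomial time [6]. These algorithmic results do not say how large the error will be.

Gromov [9] constructed a tree metric $t_{X,p}$, depending on a base point $p$, with distortion at most $2\delta\log(2|X|)$. Here $\delta$ is the hyperbolicity of $X$, and $\log$ always means $\log_2$. Chowdhury, Mémoli and Smith [5] replaced cardinality by the doubling dimension $\rho$ and the diameter $D$. They also treated the SLHC ultrametric $u_X$, with the ultrametricity $\nu$ in place of $\delta$. For $D\ge\delta\rho/(6\ln2)$ and $D\ge\nu\rho/(4\ln 2)$ respectively, their bounds are
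$$\|d-t_{X,p}\|_\infty\le2\delta+2\delta\rho\Big(\tfrac{13}2+\log\tfrac D{\delta\rho}\Big),\qquad \|d-u_X\|_\infty\le\nu+\nu\rho\Big(6+\log\tfrac D{\nu\rho}\Big).\tag{1}$$
Both charge the full dimension once for every distance scale. This leads us to ask:

**Question 1.** *What is the largest possible distortion of a space with given hyperbolicity (or ultrametricity), doubling dimension and diameter? Is it smaller for Euclidean data?*

We answer the first part up to an additive constant multiple of $\delta$ or $\nu$. For $\rho\ge1$, $D\ge\delta>0$ and $\nu>0$, put
$$\Phi:=\min\Big\{\tfrac D2,\ \delta\max\big(3\rho,\ \rho+\log\log\tfrac{2D}\delta\big)\Big\},\qquad \Phi_u:=\min\Big\{\tfrac D2,\ \nu\rho\Big\}.\tag{2}$$
The worst-case distortion of Gromov's embedding lies between $2\Phi-60\delta$ and $2\Phi+46\delta$. That of SLHC lies within $8\nu$ of $2\Phi_u$. Thus the product $\rho\log D$ in (1) becomes a sum of order $\rho+\log\log D$ for trees, and becomes $\rho$ alone for ultrametrics.

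For $X\subset\mathbb R^m$ the term $\log\log D$ disappears as well. Moreover, although such sets can have doubling dimension of order $m$, their distortion is $O(\delta(m\log 2m)^{1/3})$. This is optimal up to the factor $(\log 2m)^{1/3}$.

**Remark 1.** Suppose $t\le d$ is a tree metric or ultrametric with distortion $E$. Adding $E/2$ to all its off-diagonal values gives a metric of the same kind with distortion at most $E/2$ (cf. [4]). Since $0\le t_{X,p},u_X\le d$, we have
$$2\|d-t^{\rm opt}\|_\infty\le\|d-t_{X,p}\|_\infty\le D,\qquad 2\|d-u^{\rm opt}\|_\infty\le\|d-u_X\|_\infty\le D.$$
We therefore prove upper bounds for $t_{X,p}$ and $u_X$, and lower bounds for $t^{\rm opt}$ and $u^{\rm opt}$.

**An overview of our approach.** The proof of (1) passes to a fine net of the whole space. We cover only one chain of points responsible for the distortion, which we call a *witness*. We sort its points by height into about $\log(D/\delta)$ shells and apply the doubling property once per shell. The ball to which we apply it is centered at the point of $X$ closest to where the two ends of the chain branch apart. This choice produces the coefficient $3$ in (2). A weighted chain inequality then sums the contributions of the shells before a logarithm is taken.

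In Euclidean space, we turn a witness for distortion $2K\delta$ into $2^{\Omega(K)}$ unit vectors with inner products $O(1/K)$. By a theorem of Alon, such vectors need $\Omega(K^3/\log K)$ dimensions.

We review earlier work in §2 and fix definitions in §3. Witnesses are introduced in §4 and analyzed in §5. The upper bounds are in §6 and the lower bounds in §7. Appendix A proves four elementary lemmas.

## 2 Related Literature

The closest work is [5], and (1) is the best earlier bound we know in terms of these parameters. The notion of ultrametricity and the idea of treating Gromov's embedding and SLHC as dual constructions are taken from that paper. It also proves a bound in terms of covering numbers and shows it to be tight along a particular sequence of spaces. This does not determine the worst case for given $\delta,\rho,D$.

Other refinements of Gromov's theorem use different information. Mémoli and Okutan [12] obtain distortion $2\operatorname{hyp}(G)\log(4b_1+4)$ for subsets of a metric graph $G$ with first Betti number $b_1$. Kerr [11] obtains bounds independent of cardinality in quasi-trees. Chatterjee and Sloman [3] and Yim [15] study the *mean* error, which Yim shows can be made $O(\delta)$ with no assumption on dimension. Our concern is the maximum error.

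Several of our tools are borrowed. The weighted chain inequality is Frink's [7], and is familiar from the construction of visual metrics. Our Euclidean results use Alon's rank bound [2] and the Johnson–Lindenstrauss lemma [10]. Our examples for trees start from the standard obstruction to tree approximation, a large circle in the hyperbolic plane (see [16]). We control their hyperbolicity by Ptolemy's inequality, as Nica and Špakula [13] do for that plane. Our example for SLHC is a logarithmic variant of the snowflaked line in [5].

## 3 Preliminaries on metric spaces, chains, and dimension

All spaces $(X,d)$ are finite. Writing $d_{ij}=d(x_i,x_j)$ and maximizing over all choices of points, the *hyperbolicity* and *ultrametricity* are
$$\operatorname{hyp}(X):=\max\tfrac12\big(d_{12}+d_{34}-\max(d_{13}+d_{24},\,d_{14}+d_{23})\big),$$
$$\operatorname{ult}(X):=\max\big(d_{13}-\max(d_{12},d_{23})\big).$$
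A *tree metric* on $X$ is the path distance induced by a map from $X$ to a tree with edge lengths. We allow distinct points to have the same image. An *ultrametric* is a metric of ultrametricity $0$, and every ultrametric is a tree metric [14].

The *doubling dimension* $\operatorname{ddim}(X)$ is the least $\rho$ such that every ball $B(x,R)$ is covered by at most $2^\rho$ balls of radius $R/2$ centered in $X$. We use closed balls; in a finite space, open balls give the same value. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

**The two embeddings.** A *chain* is a sequence $x_0,\dots,x_\ell$ in $X$ with $\ell\ge1$. For $p\in X$, the *Gromov product* is $g(x,x'):=\frac12(d(x,p)+d(x',p)-d(x,x'))\ge0$. The definition of hyperbolicity gives
$$g(x,z)\ge\min(g(x,y),g(y,z))-\operatorname{hyp}(X).\tag{3}$$
Optimizing over chains from $x$ to $x'$, set
$$g^{\mathcal T}(x,x'):=\max\,\min_i g(x_{i-1},x_i),\qquad u_X(x,x'):=\min\,\max_i d(x_{i-1},x_i).$$
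Gromov's tree metric is $t_{X,p}:=d-2(g^{\mathcal T}-g)$, and $u_X$ is the output of SLHC.

**Known tools.** The next two lemmas are standard. Proofs are included in Appendix A.

**Lemma 2** (Frink [7])**.** *Let $q:X\times X\to(0,\infty)$ satisfy $q(x,z)\le2\max(q(x,y),q(y,z))$ for all $x,y,z$. Then every chain $y_0,\dots,y_n$ satisfies $q(y_0,y_n)\le4\sum_i q(y_{i-1},y_i)$.*

**Lemma 3.** $\operatorname{hyp}(X)\le\operatorname{ult}(X)$.

The following two results are needed only in the Euclidean setting.

**Theorem 4** (Alon [2])**.** *There is an absolute constant $c>0$ with the following property. If $N^{-1/2}\le\varepsilon<1/4$, then every real $N\times N$ matrix with unit diagonal and off-diagonal entries in $[-\varepsilon,\varepsilon]$ has rank at least $c\log N/(\varepsilon^2\log(1/\varepsilon))$.*

**Theorem 5** (Johnson and Lindenstrauss [10])**.** *For $0<\varepsilon<1/2$, any $n\ge2$ points of a Euclidean space can be mapped into a Euclidean space of dimension $O(\varepsilon^{-2}\log n)$ so that each distance is multiplied by a factor in $[1-\varepsilon,1+\varepsilon]$.*

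## 4 A common witness for Gromov's embedding and SLHC

Given a 1-Lipschitz *height function* $h:X\to\mathbb R$, put
$$\gamma(y,z):=\tfrac12\big(h(y)+h(z)-d(y,z)\big).$$
Then $\gamma(y,y)=h(y)$, and the Lipschitz condition gives
$$h(y)-d(y,z)\le\gamma(y,z)\le h(y).\tag{4}$$

**Definition 1.** A *witness of depth* $K>0$ consists of a height function and a chain $x_0,\dots,x_\ell$ such that:

- **(W1)** $\gamma(x,z)\ge\min(\gamma(x,y),\gamma(y,z))-1$ for all $x,y,z\in X$;
- **(W2)** $\gamma(x_{i-1},x_i)\ge K$ for $1\le i\le\ell$;
- **(W3)** $\gamma(x_0,x_i)>0$ for $i<\ell$, and $\gamma(x_0,x_\ell)\le0$.

We always write $Y:=\{x_0,\dots,x_{\ell-1}\}$. From (4) and the three conditions,
$$h(y)\ge K\quad\text{and}\quad d(y,y')\le h(y)+h(y')+2\qquad(y,y'\in Y).\tag{5}$$

**Lemma 6.** *(a) If $\operatorname{hyp}(X)\le1$ and $\|d-t_{X,p}\|_\infty=2K>0$, then $X$ has a witness of depth $K$ with $h\le\operatorname{diam}(X)$.*

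*(b) If $\operatorname{ult}(X)\le2$ and $\|d-u_X\|_\infty=2K>0$, then $X$ has a witness of depth $K$ with $h$ constant.*

*Proof.* Let $x,x'$ attain the distortion. In (a) take $h=d(\cdot,p)-g(x,x')$. Then $\gamma=g-g(x,x')$, and (W1) follows from (3). In (b) take $h\equiv d(x,x')/2$. Then $\gamma=(d(x,x')-d)/2$, and (W1) follows from $\operatorname{ult}(X)\le2$.

In both cases an optimal chain from $x$ to $x'$ satisfies (W2), and $\gamma(x,x')=0<K\le\gamma(x,x)$. Stop the chain at its first point $x_\ell$ with $\gamma(x,x_\ell)\le0$. ∎

## 5 Structure of witnesses

Throughout this section we fix a witness of depth $K$. We say that $z\in X$ *covers $y$ at level $\kappa$* if $\gamma(y,z)\ge\kappa$. The first lemma says that covering $Y$ at high levels requires many points.

**Lemma 7.** *Let $(z_s,\kappa_s)_{s\in S}$ be a finite family in $X\times\mathbb R$. Suppose that each $y\in Y$ is covered by $z_s$ at level $\kappa_s$ for some $s$. Then*
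$$\sum_{s\in S}\big(8\cdot2^{-\kappa_s}+4\cdot2^{-K}\big)\ge1.$$

*Proof.* Label each index $i<\ell$ by some $s$ with $\gamma(x_i,z_s)\ge\kappa_s$. We build a new chain, starting from $i=0$. If the current index $i<\ell$ has label $s$, let $j$ be the last index with that label. Take the three steps $x_i\to z_s\to x_j\to x_{j+1}$, and continue from $j+1$. This reaches $x_\ell$ and uses each label at most once.

By (W1), Lemma 2 applies to $q=2^{-\gamma}$. The three steps for label $s$ have total $q$-value at most $2\cdot2^{-\kappa_s}+2^{-K}$, whereas $q(x_0,x_\ell)\ge1$ by (W3). ∎

The second lemma is the source of the coefficient $3$. It shows that one application of the doubling property covers all points of height about $H$ at level about $H/3$.

**Lemma 8.** *Suppose $\operatorname{ddim}(X)\le\rho$, and let $H\in\mathbb R$. There is a set $Z\subseteq X$ with $|Z|\le2^\rho$ such that for every $y\in Y$ with $h(y)\le H$, some $z\in Z$ satisfies*
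$$\gamma(y,z)^+\ge\tfrac13\big(2h(y)-H-4\big).$$

*Proof.* We may assume that such points $y$ exist. Define
$$f(z):=h(z)+2\gamma(x_0,z)^-\qquad(z\in X).$$
In a rooted tree, this would be the distance from $z$ to the ancestor of $x_0$ at height $0$.

Let $y\in Y$ and $z\in X$. Since $\gamma(x_0,y)>0$, condition (W1) gives both $\gamma(y,z)\ge-\gamma(x_0,z)^--1$ and $\gamma(x_0,z)\ge-\gamma(y,z)^--1$. Hence $|\gamma(y,z)^--\gamma(x_0,z)^-|\le1$. Substituting into the identity $d(y,z)=h(y)+h(z)+2\gamma(y,z)^--2\gamma(y,z)^+$ gives
$$\big|\,d(y,z)-h(y)-f(z)+2\gamma(y,z)^+\big|\le2.\tag{6}$$

Let $o$ minimize $f$ over $X$. By (6), every $y\in Y$ with $h(y)\le H$ lies in $B(o,2R)$, where $2R:=H+f(o)+2$. Let $Z$ be the set of centers of at most $2^\rho$ balls of radius $R$ covering this ball. Given such a $y$, choose $z\in Z$ with $d(y,z)\le R$. By (4),
$$\gamma(y,z)^+\ge h(y)-R.$$
By (6) and $f(z)\ge f(o)$,
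$$2\gamma(y,z)^+\ge h(y)+f(o)-R-2.$$
When we add these inequalities, $f(o)$ cancels and we obtain $3\gamma(y,z)^+\ge2h(y)-H-4$. ∎

The third lemma concerns subsets of $\mathbb R^m$, which always carry the Euclidean distance.

**Lemma 9.** *Suppose $X\subset\mathbb R^m$ and $K\ge18$. Then $\mathbb R^{m+1}$ contains a family of at least $2^{K/3}/12$ unit vectors whose pairwise inner products are at most $36/K$ in absolute value.*

*Proof.* Let $A\subseteq Y$ be maximal subject to $\gamma(a,b)<K/3$ for all distinct $a,b\in A$. Every point of $Y$ is covered by a point of $A$ at level $K/3$; the points of $A$ cover themselves. Lemma 7 gives $|A|\ge2^{K/3}/12>1$.

For each $a\in A$, walk along $x_0,\dots,x_{\ell-1}$, in either direction, from $a$ to another point of $A$. Let $a^*$ be the first point reached with $\gamma(a,a^*)\le K/2$. It is not the starting point, since $\gamma(a,a)\ge K$. Applying (W1) and (W2) through its predecessor gives
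$$K/2-1\le\gamma(a,a^*)\le K/2.$$

**Claim 1.** *If $a\ne b$ are in $A$, $y\in\{a,a^*\}$ and $z\in\{b,b^*\}$, then $|\gamma(y,z)-\gamma(a,b)|\le2$.*

Suppose $\gamma(v,v')\ge K/2-1$ and $\gamma(v,w)<K/2-2$. By (W1), $\gamma(v',w)\ge\gamma(v,w)-1$ and $\gamma(v,w)\ge\min(K/2-2,\ \gamma(v',w)-1)$. Hence $|\gamma(v',w)-\gamma(v,w)|\le1$. Since $\gamma(a,b)<K/3\le K/2-3$, we can apply this observation twice in succession, replacing $a$ by $a^*$ and $b$ by $b^*$ as needed. This proves the claim.

Put $M_a:=\max(h(a),h(a^*))\ge K$ and
$$v_a:=\big(a-a^*,\ h(a)-h(a^*)\big)\in\mathbb R^{m+1}.$$
By (5),
$$|v_a|\ge d(a,a^*)=h(a)+h(a^*)-2\gamma(a,a^*)\ge M_a.$$

Fix $a\ne b$. For $y,z$ as in Claim 1, let $\tilde d(y,z):=h(y)+h(z)-2\gamma(a,b)$. On these four pairs we have $|d-\tilde d|\le4$, and $d\le M_a+M_b+2$ by (5). Since $M_a+M_b\ge36$,
$$|d^2-\tilde d^{\,2}|\le4(2d+4)\le9(M_a+M_b).$$
By polarization,
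$$2\langle a-a^*,b-b^*\rangle=d(a,b^*)^2+d(a^*,b)^2-d(a,b)^2-d(a^*,b^*)^2.$$
With $\tilde d$ in place of $d$, the right side expands to exactly $-2(h(a)-h(a^*))(h(b)-h(b^*))$. The last coordinates of $v_a$ and $v_b$ cancel this term, so $|\langle v_a,v_b\rangle|\le18(M_a+M_b)$. Therefore
$$\frac{|\langle v_a,v_b\rangle|}{|v_a||v_b|}\le\frac{18}{M_a}+\frac{18}{M_b}\le\frac{36}K.\qquad∎$$

## 6 Improvement via Doubling Dimension and Euclidean Dimension

We now state the main theorems. Throughout, $\delta,\nu>0$ and the base point $p\in X$ is arbitrary.

**Theorem 10.** *Suppose $\operatorname{hyp}(X)\le\delta$, $\operatorname{ddim}(X)\le\rho$ and $\operatorname{diam}(X)\le D$, where $D\ge\delta$. Then*
$$\|d-t_{X,p}\|_\infty\le2\delta\max\Big\{3\rho+23,\ \ \rho+\log\log\tfrac{2D}\delta+3\Big\}.$$

**Theorem 11.** *Suppose $\operatorname{ult}(X)\le\nu$ and $\operatorname{ddim}(X)\le\rho$. Then*
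$$\|d-u_X\|_\infty\le2\nu(\rho+4).$$

**Theorem 12.** *Let $X\subset\mathbb R^m$ satisfy $\operatorname{hyp}(X)\le\delta$, $\operatorname{ult}(X)\le\nu$ and $\operatorname{ddim}(X)\le\rho$. Then, for an absolute constant $C$:*

***Intrinsic dimension bound:***
$$\|d-t_{X,p}\|_\infty\le2\delta(3\rho+23).\tag{7}$$

***Ambient dimension bounds:***
$$\|d-t_{X,p}\|_\infty\le C\delta(m\log2m)^{1/3},\qquad\|d-u_X\|_\infty\le C\nu(m\log2m)^{1/3}.\tag{8}$$

**Remark 13** (Optimal trees)**.** With Remark 1, Theorems 10 and 11 give $\|d-t^{\rm opt}\|_\infty\le\Phi+23\delta$ and $\|d-u^{\rm opt}\|_\infty\le\Phi_u+4\nu$.

*Proof of Theorem 10.* Rescale so that $\delta=1$, and let $2K$ be the distortion. We may assume $K>3\rho+23$. Take the witness of Lemma 6(a). For $j\ge0$ put
$$H_j:=K+3j+2^j-1,\qquad Y_j:=\{y\in Y:H_j\le h(y)<H_{j+1}\}.$$
Since $H_0=K$, these shells partition $Y$. By Lemma 8 with $H=H_{j+1}$, the shell $Y_j$ is covered by at most $2^\rho$ points at level
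$$\tfrac13(2H_j-H_{j+1}-4)=\tfrac{K-8}3+j>0.$$
Let $J$ be the number of nonempty shells. Lemma 7 gives
$$1\le8\cdot2^\rho\sum_{j\ge0}2^{-(K-8)/3-j}+4J\,2^{\rho-K}=2^{(3\rho+20-K)/3}+4J\,2^{\rho-K}.\tag{9}$$
The first term on the right is less than $1/2$, so $K<\rho+\log J+3$. A nonempty shell has $2^j\le H_j\le D$, so $J\le\log(2D)$. ∎

*Proof of Theorem 11.* Rescale so that $\nu=2$, and let $2K>0$ be the distortion. Take the witness of Lemma 6(b), with $h\equiv H\ge K$. By (W3), $Y\subseteq B(x_0,2H)$. Cover this ball by at most $2^\rho$ balls of radius $H$. If $d(y,z)\le H$, then $\gamma(y,z)\ge H/2\ge K/2$. Lemma 7 now gives $12\cdot2^{\rho-K/2}\ge1$. Thus $2K\le4(\rho+4)=2\nu(\rho+4)$. ∎

*Proof of Theorem 12.* We begin with (8). After rescaling, Lemma 6 shows that it suffices to bound the depth $K$ of any witness by a constant times $(m\log2m)^{1/3}$. If $K$ exceeds a suitable absolute constant, Theorem 4 applies with $\varepsilon=36/K$ to the Gram matrix of the vectors in Lemma 9. It gives $m+1\ge c'K^3/\log K$ for an absolute $c'>0$. In particular $\log K=O(\log2m)$, and hence $K^3=O(m\log2m)$.

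For (7), let $\delta=1$ and suppose that the distortion is $2K$ with $K>3\rho+23$. Use the witness and shells from the proof of Theorem 10. Let $y_0$ minimize $h$ on $Y$, and put $h_0:=h(y_0)\ge K$. Call $y\in Y$ *high* if $h(y)\ge20h_0$.

**Claim 2.** *No three high points $y_1,y_2,y_3$ satisfy $\gamma(y_i,y_j)<K$ for all $i\ne j$.*

Suppose otherwise, and put $r_i:=|y_i-y_0|$. The Lipschitz condition and (5) give $19h_0\le r_i\le h(y_i)+h_0+2$. Hence
$$|y_i-y_j|>h(y_i)+h(y_j)-2K\ge r_i+r_j-5h_0.$$
Let $y_i'$ be the point of the segment $[y_0,y_i]$ at distance $19h_0$ from $y_0$. By the triangle inequality, $|y_i'-y_j'|>33h_0$. On the other hand,
$$\sum_{i<j}|y_i'-y_j'|^2\le3\sum_i|y_i'-y_0|^2=9(19h_0)^2<3(33h_0)^2.$$
This contradiction proves the claim.

Take a maximal set of high points with pairwise $\gamma<K$. It has at most two elements and covers all high points at level $K$. It therefore contributes at most $24\cdot2^{-K}$ to the sum in Lemma 7.

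Next we count the shells $Y_j$ containing a point that is not high. At most $\log K+1$ indices have $2^j\le K$. For the others, $j\ge5$, and so $h_0<H_{j+1}\le4\cdot2^j$ and $2^j\le H_j<20h_0$. At most seven indices satisfy these two conditions. Covering only these shells by Lemma 8, we obtain in place of (9)
$$1<\tfrac12+4(\log K+8)2^{\rho-K}+24\cdot2^{-K}\le\tfrac12+(4\log K+56)\,2^{-2K/3}.$$
The right side is less than $1$ for $K>23$, a contradiction. ∎

## 7 Tightness of our bounds in Theorems 10, 11 and 12

The following lower bounds hold for optimal trees, so no other fitting method can avoid them. By Remark 1, twice these bounds hold for SLHC and for Gromov's embedding at every base point. Recall $\Phi$ and $\Phi_u$ from (2).

**Proposition 14.** *For all $\rho\ge1$ and $D\ge\delta>0$, there is a space with $\operatorname{hyp}(X)\le\delta$, $\operatorname{ddim}(X)\le\rho$, $\operatorname{diam}(X)\le D$ and $\|d-t^{\rm opt}\|_\infty\ge\Phi-30\delta$.*

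**Proposition 15.** *For all $\rho\ge1$ and $D,\nu>0$, there is a space with $\operatorname{ult}(X)\le\nu$, $\operatorname{ddim}(X)\le\rho$, $\operatorname{diam}(X)\le D$ and $\|d-u^{\rm opt}\|_\infty\ge\Phi_u-4\nu$.*

**Proposition 16.** *There are absolute constants $c_1,C_1>0$ with the following property. If $\delta>0$ and $\min(\rho,m^{1/3})\ge C_1$, then some $X\subset\mathbb R^m$ satisfies $\operatorname{hyp}(X)\le\operatorname{ult}(X)\le\delta$, $\operatorname{ddim}(X)\le\rho$ and*
$$\|d-u^{\rm opt}\|_\infty\ge\|d-t^{\rm opt}\|_\infty\ge c_1\delta\min(\rho,m^{1/3}).$$

We use two lemmas, proved in Appendix A. The first rests on the classical fact that intersection graphs of subtrees have no induced four-cycle [8]. Write $|i-j|_n$ for cyclic distance in $\mathbb Z_n$.

**Lemma 17.** *Let $n$ be a multiple of $4$, and let $w_i\in X$ and $\beta_i\in\mathbb R$ for $i\in\mathbb Z_n$. Suppose that $d(w_i,w_j)-\beta_i-\beta_j$ is at most $\sigma_0$ when $|i-j|_n=1$, and at least $\sigma_1$ when $|i-j|_n\ge n/4$. Then $\|d-t^{\rm opt}\|_\infty\ge(\sigma_1-\sigma_0)/2$.*

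**Lemma 18.** *Let $W\subset\mathbb R^3$ be finite, and let $\beta:W\to\mathbb R$ satisfy $|w-w'|\ge2^{1-\beta(w)}$ for all $w\ne w'$. Then*
$$d(w,w'):=\beta(w)+\beta(w')+2\log|w-w'|\qquad(w\ne w')$$
*defines a metric of hyperbolicity at most $1$. If $W$ contains the vertices of a regular $2^k$-gon of circumradius $1$, with $k\ge2$, then $\|d-t^{\rm opt}\|_\infty\ge k-3$.*

*Proof of Proposition 14.* Rescale so that $\delta=1$. We give one construction for each term of the maximum in (2). The first is modeled on a hyperbolic annulus whose inner radius is one third of its outer radius.

**Claim 3.** *For each integer $k\ge1$, there is a space with hyperbolicity at most $1$, doubling dimension at most $k+8$, diameter at most $6k+7$, and $\|d-t^{\rm opt}\|_\infty\ge3k-3$.*

For $k\le j\le3k$, let
$$W_j:=\{(\zeta,2^{-j})\in\mathbb C\times\mathbb R:\zeta^{2^j}=1\},\qquad \beta:=j+2\text{ on }W_j,$$
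and let $W$ be the union of these layers. A point of $W_j$ is at Euclidean distance at least $2^{-j-1}$ from every other point of $W$, so Lemma 18 applies. The layer $W_{3k}$ gives the distortion bound, and the diameter is at most $6k+4+\log5$.

To bound the doubling dimension, fix a $d$-ball $B=B(w,R)$ with $w=(\zeta,2^{-i})$. Put $s:=\max(0,\lfloor R/2\rfloor-8)$, so that $s\ge R/2-9$. For $w'=(\zeta',2^{-j})\in B$, let $l:=\max(k,j-s)$, and let $\eta(w')$ be a point of $W_l$ nearest to $w'$ in Euclidean distance.

If $l=j$, then $\eta(w')=w'$. Otherwise $s>0$ and $|w'-\eta(w')|\le\sqrt{\pi^2+1}\,2^{-l}\le2^{2-l}$, whence
$$d(w',\eta(w'))\le j-l+8\le s+8\le R/2.$$
It therefore suffices to count the points of $\eta(B)$.

At most $2^k$ of them lie in $W_k$. Now fix $j$ with $l=j-s>k$. Every $w'\in B\cap W_j$ has $|\zeta'-\zeta|\le\theta:=2^{(R-i-j)/2-2}$. The first coordinates of the corresponding points $\eta(w')$ thus lie in an arc of length at most $\pi\theta+2\pi2^{-l}$. Their number is at most
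$$\theta\,2^{l-1}+2\le2^{(j-i)/2+6}+2.$$
Summing over $j\le3k$ and using $i\ge k$, we get
$$|\eta(B)|\le2^k+\frac{2^{k+6}}{1-2^{-1/2}}+2(2k+1)\le2^{k+8}.$$
This proves Claim 3. The second construction spreads a single polygon over many scales.

**Claim 4.** *Let $\lambda\ge2$ and $M\ge4$ be integers, and put $k:=\lfloor\log(M(\lambda-1))\rfloor$. There is a space with hyperbolicity at most $1$, doubling dimension at most $\log\lambda$, diameter at most $3k\,8^M$, and $\|d-t^{\rm opt}\|_\infty\ge k-3$.*

Let $W$ be the set of $2^k$-th roots of unity. Split it into groups $G_1,\dots,G_M$ of at most $\lambda-1$ points each, and put $\beta:=8^jk$ on $G_j$. Distinct points satisfy $2^{2-k}\le|w-w'|\le2$. Hence Lemma 18 applies, and
$$\max(\beta(w),\beta(w'))\le d(w,w')\le3\max(\beta(w),\beta(w')).$$

Only the doubling dimension remains to be checked. Take a ball of radius $R$ with at least two points, and let $G_j$ be the last group that it meets. Then $R\ge8^jk$. The union of the earlier groups has diameter at most $3\cdot8^{j-1}k\le R/2$, so one ball of radius $R/2$ covers it. At most $\lambda-1$ further balls cover $G_j$. This proves Claim 4.

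We now choose parameters. If $\Phi\le30$, a one-point space suffices. Assume $\Phi>30$, and put $L:=\log(2D)$.

If $\log L\le2\rho$, then $\Phi=\min(D/2,3\rho)$. Use Claim 3 with $k=\lfloor\Phi/3\rfloor-8$. Then $k+8\le\rho$, $6k+7\le D$ and $3k-3\ge\Phi-30$.

If $\log L>2\rho$, then $30<\Phi\le\rho+\log L<\frac32\log L$, so $L>2^{20}$. Use Claim 4 with $\lambda=\lfloor2^\rho\rfloor$ and $M=\lfloor L/4\rfloor$. Since $\lambda-1\ge2^\rho/3$ and $M\ge L/8$,
$$\rho+\log L-6\le k\le\rho+\log L<\tfrac32\log L.$$
The diameter is at most $5\cdot2^{3L/4}\log L\le2^{L-1}=D$, and $k-3\ge\Phi-9$. ∎

*Proof of Proposition 15.* Let $\nu=1$. We may assume $\Phi_u>4$. Put $k:=\lfloor\Phi_u\rfloor-2$, $X:=\{1,\dots,4^k\}$ and $d(i,j):=\log(1+|i-j|)$. This is a metric of diameter $2k\le D$. Its ultrametricity is at most $1$, because $1+a+b\le2(1+\max(a,b))$.

A ball of radius $R\le2k$ is an interval of fewer than $2^{R+1}$ integers. Any $\lfloor2^{R/2}\rfloor\ge2^{R/2-1}$ consecutive integers have diameter at most $R/2$. So $\lceil2^{R/2+2}\rceil\le2^{k+2}$ balls of radius $R/2$ cover the ball. The cover for $R=2k$ also serves for larger radii. Thus $\operatorname{ddim}(X)\le k+2\le\rho$.

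Every ultrametric $u$ satisfies $u(1,4^k)\le\max_iu(i,i+1)$. If its distortion is $E$, this gives $2k-E\le1+E$. Hence $E\ge k-\frac12\ge\Phi_u-4$. ∎

*Proof of Proposition 16.* Let $\delta=1$, let $k\ge6$ be an integer, and put $n:=2^k$. For $i\in\mathbb Z_n$, let $F(i)$ be the concatenation of the following vectors of $\mathbb R^{\mathbb Z_n}$:
$$\tfrac k{\sqrt2}\,\mathbf 1_{\{i\}}\qquad\text{and}\qquad\sqrt{k/2^{l+1}}\ \mathbf 1_{\{i,\dots,i+2^l-1\}}\quad(0\le l<k).$$
For $i\ne j$ we have $|F(i)-F(j)|=\psi(\phi(|i-j|_n))$, where
$$\phi(s):=\sum_{l=0}^{k-1}\min(1,s2^{-l}),\qquad\psi(r):=\sqrt{k^2+kr}.$$
The function $\phi$ is nondecreasing, takes values in $[0,k]$, and satisfies $\phi(2s)\le\phi(s)+1$. On $[0,k]$ we have $\frac13\le\psi'\le\frac12$. Hence the image of $F$ has ultrametricity at most $\frac12$, and its diameter is at most $\sqrt2\,k$.

Apply Theorem 5 with $\varepsilon=1/(6k)$. We obtain a set $X$ in dimension at most $C_0k^3$, for an absolute $C_0$, in which each distance has changed by at most $\frac14$. By Lemma 3, $\operatorname{hyp}(X)\le\operatorname{ult}(X)\le1$. Also $\operatorname{ddim}(X)\le\log|X|=k$. Since $\phi(1)\le2$ and $\phi(n/4)\ge k-1$, Lemma 17 with all $\beta_i=0$ gives
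$$\|d-t^{\rm opt}\|_\infty\ge\tfrac12\big(\psi(k-1)-\psi(2)-\tfrac12\big)\ge\tfrac{k-5}6.$$
Take $k=\lfloor\min(\rho,(m/C_0)^{1/3})\rfloor$, with $C_1$ large enough that $k\ge6$. ∎

## 8 Discussion

The worst-case error of an optimal tree on a doubling space is $\Phi\pm O(\delta)$, and that of an optimal ultrametric is $\Phi_u\pm O(\nu)$. Gromov's embedding and SLHC attain these guarantees after the constant shift of Remark 1. For trees there are three regimes. The trivial bound $D/2$ is correct until $D$ reaches $6\delta\rho$. The error then stays at $3\delta\rho$ until $\log(2D/\delta)$ reaches $4^\rho$, and afterwards grows as $\delta(\rho+\log\log(2D/\delta))$. The third regime occurs neither for ultrametric fitting nor for Euclidean data.

We have not optimized the additive constants, and a gap of $(\log2m)^{1/3}$ remains between (8) and Proposition 16. It comes entirely from the factor $\log(1/\varepsilon)$ in Theorem 4. By Lemma 9, a lower bound of larger order than $\delta m^{1/3}$ would produce nearly orthogonal families in asymptotically fewer dimensions than the random construction requires.

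## A Proofs

### A.1 Proof of Lemma 2

The case $n=1$ is trivial. Put $q_i:=q(y_{i-1},y_i)$ and $s_i:=q_1+\dots+q_{i-1}+q_i/2$. We show by induction on $j-i$ that
$$q(y_{i-1},y_j)\le4(s_j-s_i)\qquad(1\le i<j\le n).$$
Choose $k$ with $i\le k<j$ and $s_k\le(s_i+s_j)/2<s_{k+1}$. If $k>i$, induction gives $q(y_{i-1},y_k)\le4(s_k-s_i)\le2(s_j-s_i)$. If $k=i$, then $q(y_{i-1},y_k)=q_i\le2(s_j-s_i)$ directly. In the same way, $q(y_k,y_j)\le2(s_j-s_i)$. The hypothesis on $q$ completes the induction. Now take $i=1$ and $j=n$. ∎

### A.2 Proof of Lemma 3

Let $\nu=\operatorname{ult}(X)$ and take four points. Exchanging $x_1$ with $x_2$, and $x_3$ with $x_4$, as necessary, assume that $d_{13}$ is the largest of $d_{13},d_{14},d_{23},d_{24}$. We have
$$d_{12}+d_{34}\le\max(d_{14},d_{24})+\max(d_{23},d_{24})+2\nu.$$
The sum of the two maxima either equals $d_{14}+d_{23}$, or has $d_{24}$ as a summand and is at most $d_{13}+d_{24}$. ∎

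### A.3 Proof of Lemma 17

Realize a tree metric $t$ in a tree, and let $P_i$ be the path from $w_i$ to $w_{i+1}$. For $s=0,1,2,3$, let $T_s$ be the union of the $P_i$ with $sn/4\le i<(s+1)n/4$. These are subtrees, and cyclically consecutive ones meet. If $T_0$ and $T_2$ are disjoint, then $T_1$ and $T_3$ both contain the shortest path joining them. So in every case, some paths $P_i$ and $P_j$ from opposite quarters share a point. Routing through that point gives
$$t(w_i,w_j)+t(w_{i+1},w_{j+1})\le t(w_i,w_{i+1})+t(w_j,w_{j+1}).$$
Both index pairs on the left have cyclic distance at least $n/4$. With $d$ in place of $t$, the weights $\beta$ cancel, and the left side exceeds the right by at least $2(\sigma_1-\sigma_0)$. Thus $4\|d-t\|_\infty\ge2(\sigma_1-\sigma_0)$. ∎

### A.4 Proof of Lemma 18

The hypothesis gives $d(w,w')\ge2$ for $w\ne w'$. For distinct $x,y,z\in W$, it also gives
$$|x-z|\le2\max(|x-y|,|y-z|)\le2^{\beta(y)}|x-y|\,|y-z|.$$
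Taking logarithms yields the triangle inequality for $d$.

For four distinct points, Ptolemy's inequality implies
$$|w_1-w_2||w_3-w_4|\le2\max\big(|w_1-w_3||w_2-w_4|,\ |w_1-w_4||w_2-w_3|\big).$$
Taking logarithms gives $d_{12}+d_{34}\le\max(d_{13}+d_{24},d_{14}+d_{23})+2$. If two of the points coincide, the same inequality follows from the triangle inequality. Hence the hyperbolicity is at most $1$.

Finally, apply Lemma 17 to the polygon, with $n=2^k$, $\beta_i=\beta(w_i)$, $\sigma_0=2\log(2\pi/n)$ and $\sigma_1=2\log\sqrt2=1$. We obtain $\|d-t^{\rm opt}\|_\infty\ge k+\frac12-\log(2\pi)\ge k-3$. ∎
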